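\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathsf{C}}
\newcommand{\NF}{\mathcal{N}_{\rm F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Optimal Network Simplification in Gaussian Half-Duplex\\ Diamond Networks Is Strongly NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complexity of selecting $k$ of the $N$ relays of a Gaussian Half-Duplex (HD) diamond network. Known results guarantee that some $k$ relays retain a fraction of the approximate capacity. Can the best $k$ relays be found efficiently, at least up to a constant gap? In Full-Duplex (FD) they can. We prove that in HD, for every fixed $p$, it is NP-hard to distinguish networks in which some $k$ relays retain the whole approximate capacity from networks in which any $k$ relays lose at least $N^p$ bits. This holds even if the link capacities are integers bounded by a polynomial in $N$. For link capacities written in binary, we show that the exponent of exhaustive search is optimal up to a constant factor under the Exponential Time Hypothesis. On the other hand, for every fixed $\epsilon>0$, a subnetwork with a fraction $1-\epsilon$ of the best $k$-relay approximate capacity can be found with $O(N)$ arithmetic operations. The dependence on $1/\epsilon$ cannot be made polynomial unless $\mathrm{P}=\mathrm{NP}$.
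\end{abstract}

\section{Introduction}
Network simplification asks how much of the capacity of a relay network survives when all but $k$ of its $N$ relays are switched off. For Gaussian Full-Duplex (FD) diamond networks, Nazaroglu, \"Ozg\"ur and Fragouli~\cite{NOF} showed that a fraction $\frac{k}{k+1}$ can be kept, up to a constant gap, and that suitable relays can be found quickly. Cardone, Fragouli and Tuninetti~\cite{CFT} obtained tight Half-Duplex (HD) fractions for $k\le 2$, when $N=k+1$ and when $N$ is large. They left open the design of a polynomial-time algorithm for finding a $k$-relay HD subnetwork of high capacity.

A worst-case fraction can be far below what the best $k$ relays of a given network achieve. We therefore ask how close to the best $k$ relays an efficient algorithm can get. Since the capacity itself is known to within an additive gap that depends only on $N$, a natural goal is a selection that is optimal to within a similar gap.

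We show that, unless $\mathrm{P}=\mathrm{NP}$, this goal cannot be met for any gap polynomial in $N$. The obstruction is present even when some $k$ relays retain the \emph{entire} approximate capacity, and even when the running time may be polynomial in the values of the link capacities. Under the Exponential Time Hypothesis (ETH), and for link capacities written in binary, the factor $N^k$ of exhaustive search cannot be replaced by $N^{o(k)}$. We complement these lower bounds with an algorithm that gets within any fixed factor $1-\epsilon$ of the best $k$-relay approximate capacity using $O(N)$ arithmetic operations.

\smallskip
\noindent{\bf Related Work.}
Brahma, Fragouli and \"Ozg\"ur~\cite{BFO} showed that two HD relays with a two-state schedule retain half of the approximate capacity. After~\cite{CFT}, the tight fraction $\frac{N-1}{N}$ for $k=N-1$ and the guarantee $\frac kN$ for all $k$ were proved in~\cite{CEFT}. That work also analyzes an $O(N\log N)$-time selection rule, with guarantee $2^{-(N-k)}$. Jain, Mohajer and Cardone~\cite{JMC} found the tight fraction for $k=1$ and every $N$. These results compare a subnetwork with the full network in the worst case. To our knowledge, neither a hardness result nor an approximation scheme was known for finding the best subnetwork.

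The closest lower bound is due to Ezzeldin, Cardone, Fragouli and Tuninetti~\cite{ECFT}, who proved that finding the best HD path in a general relay network is NP-hard. That problem is easy when the network has polynomially many cycles. A diamond network has no directed cycles, and it is described by just two numbers per relay. Our reduction therefore encodes its instance in the way the relays share their listening time.

We use several known ideas. Our networks contain a skewed version of the staircase example of~\cite{NOF}. Two alternating HD relays imitate an FD relay, as in two-path or successive relaying~\cite{RW,BMK}. The listening times are arranged by McNaughton's wrap-around rule~\cite{McN}. The ETH bound passes through a sum problem on lists, whose $N^{\Omega(k)}$ hardness is known from~\cite{PW}.

\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the lower bounds, derives them from one network construction, and presents the approximation scheme. Section~\ref{sec:concl} lists open questions. The construction and the analysis of the scheme are in the Appendix.

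\section{System Model and Known Results}
\label{sec:model}
We write $[a:b]$ for the set of integers $i$ with $a\le i\le b$. A maximum over the empty set is $0$.

A source reaches a destination through a set $\NF$ of $N$ non-interfering relays. There is no direct link, and all powers and Gaussian noise variances equal one. If relay $i$ has gain $h_i$ from the source and gain $g_i$ to the destination, its link capacities are $\ell_i=\log(1+|h_i|^2)$ and $r_i=\log(1+|g_i|^2)$. The pairs $(\ell_i,r_i)$ and an integer $k\in[1:N]$ form the input of the selection problem.

A \emph{schedule} is a probability distribution on states, where a state tells each relay either to listen or to transmit. A \emph{cut} of a subnetwork $\K\subseteq\NF$ is the set $\A\subseteq\K$ of relays placed with the destination. Given a schedule, let
\[
\Lambda(\A)=\mathbb{E}\max\{\ell_i: i\in\A \text{ listens}\},\qquad
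\Gamma(\A)=\mathbb{E}\max\{r_i: i\in\K\setminus\A \text{ transmits}\}.
\]
The \emph{approximate capacity} of $\K$, and its best value over $k$ relays, are
\begin{equation}
\label{eq:cap}
\C_\K=\max_{\text{schedule}}\ \min_{\A\subseteq\K}\ \bigl(\Lambda(\A)+\Gamma(\A)\bigr),
\qquad \C_{k,N}=\max_{|\K|\le k}\C_\K .
\end{equation}
The Shannon capacity of $\K$ differs from $\C_\K$ by at most $\kappa N$, for an absolute constant $\kappa$ (see~\cite[Section II]{CFT}). Below, ``capacity'' without qualification means~\eqref{eq:cap}.

It follows from~\eqref{eq:cap} that $\C_\K$ does not decrease when a relay is added or a link is increased. It scales linearly with the links, and it changes by at most $2\delta$ if every link changes by at most $\delta$. A single relay has capacity $\ell r/(\ell+r)$. We also use the partition inequality $\C_{\K_1\cup\K_2}\le\C_{\K_1}+\C_{\K_2}$ for disjoint $\K_1,\K_2$~\cite[Lemma 2]{CFT}.

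Within proofs we allow some relays to be FD. Such a relay counts as both listening and transmitting in every state.

\section{Finding the best $k$-relay HD subnetwork}
\label{sec:main}
Recall that ETH asserts that, for some $\delta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\delta s})$. The following theorem is our main result.

\begin{thm}
\label{th:hard}
Fix an integer $p\ge1$. Given $k$ and an $N$-relay Gaussian HD diamond network with integer link capacities, consider the problem of distinguishing between
\begin{equation}
\label{eq:gap}
\C_{k,N}=\C_{\NF}\qquad\text{and}\qquad \C_{k,N}\le\C_{\NF}-N^p .
\end{equation}
\begin{enumerate}
\item[(a)] The problem is NP-hard, even if all link capacities are bounded by a polynomial in $N$ (which depends on $p$).
\item[(b)] Let the link capacities be written in binary. If ETH holds, there is no function $f$ for which the problem can be solved in time $f(k)N^{o(k)}$ times a polynomial in the input length.
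\end{enumerate}
\end{thm}

\begin{rem}
The bound on the links in (a) is what makes the additive gap meaningful, since any gap can be inflated by scaling. In (a), the power gains $2^{\ell_i}-1$ and $2^{r_i}-1$ themselves have polynomially many digits. The polynomial has a large degree, which we have not tried to reduce.
\end{rem}

\begin{rem}
Exhaustive search finds the best $k$ relays by solving at most $N^k$ linear programs of size $2^{O(k)}$. The networks in our proofs have a known value of $\C_{\NF}$. Hence (b) shows that, under ETH, the exponent $k$ is optimal up to a constant factor.
\end{rem}

The proof uses two lemmas. The first one, proved in Appendix~\ref{app:twins}, is the form of successive relaying that we need.

\begin{lem}
\label{lem:twins}
Replacing two or more identical HD relays by one FD relay with the same links does not change the capacity of a diamond network.
\end{lem}

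The second lemma shows that relay selection can express a system of inequalities. A \emph{list system} consists of integers $4\le m\le n$ and nonempty finite lists $\LL_1,\dots,\LL_{2n}\subset\mathbb{Z}^2$. A \emph{choice} takes one pair $(u_t,v_t)$ from each $\LL_t$. Put
\[
d_i=v_{2i-2}+u_{2i-1},\qquad b_i=v_{2i-1}+u_{2i},\qquad i\in[1:n],
\]
where $v_0=0$, and let $d_i=0$ for $i\le0$. The choice is \emph{feasible} if
\begin{equation}
\label{eq:F}
F_i:=b_i+\sum_{j=0}^{m-1}(m-j)\,d_{i-j}\ \ge\ 0\qquad\text{for all } i\in[1:n].
\end{equation}

\begin{lem}
\label{lem:net}
Given a list system with entries in $[-E:E]$ and an integer $\Delta\ge1$, all written in binary, one can build in polynomial time an HD diamond network with $N=2\sum_t|\LL_t|+4m+3$ relays and integer links of size at most $\Delta(n+E)^{O(1)}$ that has the following properties, for $k=2(n+m)+3$.
\begin{enumerate}
\item[(i)] Every choice is represented by some $k$-relay subnetwork. One can tell in polynomial time which choice, if any, a subnetwork represents.
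\item[(ii)] If $\K$ represents a feasible choice, then $\C_\K=\C_{\NF}$.
\item[(iii)] Every other $\K$ with $|\K|\le k$ has $\C_\K\le\C_{\NF}-\Delta$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:net}, and its idea is as follows. One very strong relay transmits almost all the time, and the others must cover its short listening period. To do so they need one relay for each list. During that period, the cut just before relay $2i-1$ limits the listening time of this relay to a constant plus a small multiple of $d_i$. The cut just after it benefits from the listening times of the last $m$ odd relays, with linearly decreasing weights. This second cut reaches the target rate exactly when $F_i\ge0$.

\subsection{The case of polynomially bounded link capacities}
\label{sec:strong}
We prove Theorem~\ref{th:hard}(a) by a reduction from \textsc{Exact Cover by 3-Sets}, which is NP-complete~\cite{GJ}. We are given three-element sets $\mathcal{S}_1,\dots,\mathcal{S}_\nu\subseteq[1:q]$, and we must decide whether some of them partition $[1:q]$. We may assume $q\le3\nu$. Let
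\[
B=6\nu,\qquad m=2B+1,\qquad n=(q+3)m+2,\qquad c=\tfrac12 m(m+1).
\]

\noindent{\bf Step 1: from exact covers to sliding sums.}
For a sequence $y_1,\dots,y_n$, extended by $y_i=0$ for $i\le0$, let $\sigma_i=y_i+\dots+y_{i-m+1}$. Write $i\ge1$ as $i=em+j$ with $j\in[1:m]$, and call $e\geq0$ the \emph{round} of $i$. Define
\[
\Y_i=\begin{cases}
\{0,\ 3+|\mathcal{S}_j\cap[1:e]|\} & e\le q,\ j\le\nu,\\
\{0\}&\text{otherwise,}
\end{cases}
\qquad
\Z_i=\begin{cases}
\{q+e\} & e\le q,\ j=m,\\
\{q+e-1,\,q+e\} & e\in[1:q],\ j<m,\\
[0:B] & e\in\{0,q+1\},\ j<m,\\
\{0\}&\text{otherwise,}
\end{cases}
\]
and $\Y_i=\Z_i=\{0\}$ for $i\le0$. All these sets lie in $[0:B]$. Call $y$ \emph{admissible} if $y_i\in\Y_i$ and $\sigma_i\in\Z_i$ for all $i\in[1:n]$. We claim that an admissible sequence exists if and only if an exact cover does.

Given an exact cover, let $y_{em+j}$, for $e\le q$, be nonzero precisely when $\mathcal{S}_j$ is in the cover. The cover has $q/3$ sets, so $\sigma_m=q$. In round $e\in[1:q]$, one entry grows by $1$ with respect to the previous round and the others repeat. Thus $y$ is admissible.

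Conversely, let $y$ be admissible. In rounds $1$ to $q$ we have $|y_i-y_{i-m}|=|\sigma_i-\sigma_{i-1}|\le1$. Nonzero entries are at least $3$, so the set $\mathcal{J}=\{j\in[1:\nu]:y_{em+j}\ne0\}$ is the same for all $e\in[0:q]$. For $e\in[1:q]$, the number of $j\in\mathcal{J}$ with $e\in\mathcal{S}_j$ is then $\sigma_{(e+1)m}-\sigma_{em}=1$. Hence $\mathcal{J}$ is an exact cover.

\smallskip
\noindent{\bf Step 2: the lists.}
For any rational sequence $y$, let $U_i=y_i-y_{i-1}$ and $V_i=my_i-\sigma_{i-1}$. Summation by parts gives
\begin{equation}
\label{eq:parts}
\sum_{j=0}^{m-1}(m-j)\,U_{i-j}=V_i .
\end{equation}
Define the sets of integers
\begin{align*}
\mathcal{P}_i&=\{m\xi'-\zeta-c(\xi-\xi'):\ \xi\in\Y_i,\ \xi'\in\Y_{i-1},\ \zeta\in\Z_{i-2}\},\\
\mathcal{Q}_i&=\{m\xi-\zeta-c(\xi-\xi'):\ \xi\in\Y_i,\ \xi'\in\Y_{i-1},\ \zeta\in\Z_{i-1}\},
\end{align*}
and the lists $\LL_{2i-1}=\{(-P,cP):P\in\mathcal{P}_i\}$ and $\LL_{2i}=\{(-cQ,Q):Q\in\mathcal{Q}_i\}$. A choice amounts to numbers $P_i\in\mathcal{P}_i$ and $Q_i\in\mathcal{Q}_i$. With $Q_0=0$, it has
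\begin{equation}
\label{eq:db}
d_i=Q_{i-1}-P_i,\qquad b_i=c(P_i-Q_i).
\end{equation}
If $y$ is admissible, we may choose
\begin{equation}
\label{eq:PQ}
P_i=V_{i-1}-cU_i,\qquad Q_i=V_i-cU_i .
\end{equation}
Then $d_i=c(U_i-U_{i-1})$ and $b_i=-c(V_i-V_{i-1})$. By~\eqref{eq:parts} every $F_i$ is zero, so this choice is feasible.

\smallskip
\noindent{\bf Step 3: a feasible choice gives an admissible sequence.}
Take any feasible choice. For $i\ge n-m$ we have $\mathcal{P}_i=\mathcal{Q}_{i-1}=\mathcal{Q}_i=\{0\}$, and so $d_i=0$. Every nonzero $d_i$ therefore has total weight $c$ in $\sum_iF_i$, and~\eqref{eq:db} gives
\[
\sum_{i=1}^nF_i=\sum_{i=1}^n(b_i+cd_i)=c\,(Q_0-Q_n)=0 .
\]
Hence $F_i=0$ for all $i$. Define $y$ recursively by $c(y_i-2y_{i-1}+y_{i-2})=d_i$, so that $cy_i\in\mathbb{Z}$ and $Q_{i-1}-P_i=c(U_i-U_{i-1})$. By~\eqref{eq:parts}, the equation $F_i=0$ reads
\begin{equation}
\label{eq:int}
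Q_i-P_i=V_i-V_{i-1}=my_i-(m+1)y_{i-1}+y_{i-m-1}.
\end{equation}
Induction on $i$ now shows that~\eqref{eq:PQ} holds.

The $y_i$ are integers. Otherwise, let $y_i$ be the first that is not. We have $i<n$ because $d_n=0$. Modulo $1$, equation~\eqref{eq:int} at $i$ gives $my_i\equiv0$, and at $i+1$ it gives $my_{i+1}\equiv(m+1)y_i\equiv y_i$. Multiplying by $m+1$ yields $y_i\equiv(m+1)y_i\equiv2cy_{i+1}\equiv0$, a contradiction.

Next, suppose that $y_s\in\Y_s$ for all $s<i$. Any $m$ consecutive entries among these include at most $\nu$ nonzero ones, each at most $6$. Thus $y_{i-1},\sigma_{i-2}\in[0:B]$. Since $P_i\in\mathcal{P}_i$, by~\eqref{eq:PQ} there are $\xi\in\Y_i$, $\xi'\in\Y_{i-1}$ and $\zeta\in\Z_{i-2}$ with
\[
c\,\bigl[(y_i-y_{i-1})-(\xi-\xi')\bigr]=m(y_{i-1}-\xi')-(\sigma_{i-2}-\zeta).
\]
The left side is a multiple of $c$, and the right side is at most $(m+1)B<c$ in absolute value. So both sides vanish. As $|\sigma_{i-2}-\zeta|\le B<m$, we get $y_{i-1}=\xi'$ and $\sigma_{i-2}=\zeta$, and then $y_i=\xi$. By induction, $y_i\in\Y_i$ and $\sigma_{i-2}\in\Z_{i-2}$ for all $i\le n$. This also gives $\sigma_{n-1}=\sigma_n=0$, so $y$ is admissible.

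\smallskip
The list system thus has a feasible choice if and only if an exact cover exists. Its lists have $O(m)$ elements and its entries are $O(m^4)$. Apply Lemma~\ref{lem:net} with $\Delta=N^p$, noting that $N$ does not depend on $\Delta$. Since $N\ge n\ge m$, the links are bounded by a polynomial in $N$. This proves Theorem~\ref{th:hard}(a).

\subsection{The case $k\ll N$}
We prove Theorem~\ref{th:hard}(b). Let $\mathcal{X}_1,\dots,\mathcal{X}_D\subseteq[-X:X]$ be nonempty, with $D\ge2$. We build a list system that has a feasible choice if and only if $\sum_jz_j=0$ for some $z_j\in\mathcal{X}_j$. Let $n=m=D+2$ and $H=4m^3X+1$. For $j\in[1:D]$ put
\[
\LL_{2j-1}=\bigl\{\bigl((2j+3)z,\,-2Hz\bigr):z\in\mathcal{X}_j\bigr\},\qquad
\LL_{2j}=\bigl\{\bigl(2Hz'+H,\,-(2j+1)z'\bigr):z'\in\mathcal{X}_j\bigr\},
\]
and let the last four lists be $\{(0,0)\}$. For a choice $(z_j,z_j')_{j\le D}$ we have $b_j=2H(z_j'-z_j)+H$ for $j\le D$, while the sum in~\eqref{eq:F} is smaller than $H$ in absolute value. Hence, for $j\le D$, we have $F_j\ge0$ if and only if $z_j'\ge z_j$. The two remaining constraints involve
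\begin{align*}
F_{D+1}&=\sum_{s=1}^{D+1}(s+1)d_s=\sum_{j=1}^D\bigl[z_j-(j+2)(2j+1)(z_j'-z_j)\bigr],\\
F_{D+2}&=\sum_{s=1}^{D+1}s\,d_s=\sum_{j=1}^D\bigl[-z_j-(j+1)(2j+1)(z_j'-z_j)\bigr].
\end{align*}
A feasible choice therefore has $\sum_jz_j=0$. Conversely, any zero sum gives a feasible choice with $z_j'=z_j$.

Assume ETH. By the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT, there is $\delta>0$ such that \textsc{Subset Sum} with $s$ items of $O(s)$ bits cannot be solved in time $2^{\delta s}s^{O(1)}$. Fix $D$ and split the items into $D$ groups of size at most $\lceil s/D\rceil$. Let $\mathcal{X}_j$ be the set of subset sums of group $j$, and subtract the target from the elements of $\mathcal{X}_1$. In time $2^{O(s/D)}s^{O(1)}$, Lemma~\ref{lem:net} turns this into an equivalent instance of~\eqref{eq:gap} with $k=4D+11$ and $N=O(D2^{s/D})$. An algorithm as in (b) would solve it in time $2^{s\cdot o(D)/D}s^{O(1)}$. For a large enough constant $D$ this is a contradiction.

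\subsection{HD versus FD selection}
We close this section by comparing what efficient algorithms can achieve in the two modes.

\smallskip
\noindent$\bullet$ {\bf In FD the best $k$ relays can be found in polynomial time.}
This is a short consequence of the cut structure used in~\cite{NOF}. An FD subnetwork has a cut of value less than $T>0$ if and only if, for some $x\in(0,T)$, each of its relays has $\ell_i<x$ or $r_i<T-x$. Hence its capacity is at least $T$ if and only if the intervals $[T-r_i,\ell_i]$ cover $[0,T]$. A smallest cover is found greedily, and only the $O(N^2)$ possible cut values $T$ need to be tried.

\smallskip
\noindent$\bullet$ {\bf In HD even a constant-gap selection is hard.}
The lower bound carries over to the Shannon capacity, so it is not an artifact of the approximation~\eqref{eq:cap}.

\begin{cor}
\label{cor}
Assume $\mathrm{P}\ne\mathrm{NP}$, fix $p$, and consider HD diamond networks with integer links. No algorithm that is polynomial in $N$ and in the largest link capacity always returns $k$ relays whose Shannon capacity is within $N^p$ bits of the largest Shannon capacity of $k$ relays. No algorithm that is polynomial in the input length and in $1/\epsilon$ always returns a set $\K$ of $k$ relays with $\C_\K\ge(1-\epsilon)\C_{k,N}$.
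\end{cor}

\begin{IEEEproof}
Apply Lemma~\ref{lem:net} to the list system of Section~\ref{sec:strong}, with $\Delta=\lceil N^p+2\kappa N\rceil+1$. For the second claim, take $1/\epsilon$ to be twice the largest link, which is at least $\C_{\NF}$. If an exact cover exists, either algorithm returns $\K$ with $\C_\K>\C_{\NF}-\Delta$, and such a $\K$ represents a feasible choice. Testing whether the output represents a feasible choice thus decides the exact cover problem in polynomial time.
\end{IEEEproof}

\smallskip
\noindent$\bullet$ {\bf The hardness comes from the selection.}
In our networks, whether a given set of $k$ relays attains $\C_{\NF}$ is decided by evaluating~\eqref{eq:F}. No optimization over the $2^k$ states is needed for this test.

\smallskip
\noindent$\bullet$ {\bf In HD any fixed relative accuracy takes linear time.}
The next theorem is proved in Appendix~\ref{app:ptas}. By Corollary~\ref{cor}, its dependence on $1/\epsilon$ cannot be made polynomial unless $\mathrm{P}=\mathrm{NP}$.

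\begin{thm}
\label{th:ptas}
For every $N$-relay Gaussian HD diamond network, every $k\in[1:N]$ and every $\epsilon\in(0,\frac12]$, a set $\K$ of at most $k$ relays with $\C_\K\ge(1-\epsilon)\C_{k,N}$ can be found with
\[
O\bigl(N\log(1/\epsilon)\bigr)+2^{O(\epsilon^{-2}\log^2(1/\epsilon))}
\]
arithmetic operations and comparisons.
\end{thm}

In particular, every valid worst-case fraction for $k$ relays is attained by this one algorithm, up to the factor $1-\epsilon$.

\section{Conclusions and Future Work}
\label{sec:concl}
Finding the best $k$ relays of a diamond network is easy in FD and strongly NP-hard in HD. In HD, any fixed relative loss in approximate capacity can be guaranteed with linearly many operations. An additive loss polynomial in $N$ cannot be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain. One is the optimal dependence on $\epsilon$ in Theorem~\ref{th:ptas}. The other is whether Theorem~\ref{th:hard}(b) also holds for polynomially bounded link capacities.

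\appendices

\section{Proof of Lemma~\ref{lem:twins}}
\label{app:twins}
Let the links of the identical relays be $(\ell,r)$. Fix the schedule of the other relays. A cut of the new network is worth at least as much as the cut of the old one that puts all copies on the side of the FD relay. So the replacement does not decrease the capacity.

For the converse it suffices to use two copies. Take a schedule of the new network, and let an independent fair coin decide which copy listens and which transmits. A cut that keeps the copies together has the value of the corresponding cut of the new network. For a cut that separates them, let $X$ and $Y$ be the random maxima that the other relays contribute to $\Lambda$ and $\Gamma$. Its value is
\[
\tfrac12\mathbb{E}\bigl[\max\{X,\ell\}+\max\{Y,r\}\bigr]+\tfrac12\mathbb{E}[X+Y]
=\tfrac12\mathbb{E}\bigl[\max\{X,\ell\}+Y\bigr]+\tfrac12\mathbb{E}\bigl[X+\max\{Y,r\}\bigr],
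\]
which is the average of two cuts of the new network.

\section{Proof of Lemma~\ref{lem:net}}
\label{app:net}
We first build a network with rational links in which feasible choices correspond to subnetworks reaching a rate $T$. We then round the links and make the target equal to the capacity of the full network.

\subsection{The construction}
Put $2m$ lists $\{(0,0)\}$ in front of the given ones, and write $n$ for the new value $n+m$. This does not affect feasibility, and now $d_i=0$ for $i\le m$ and $k=2n+3$. The number $v_{2n}$ does not appear in~\eqref{eq:F}, and we treat it as $0$.

Let $M=\max\{n,E,M_0\}$, where $M_0$ is a sufficiently large absolute integer constant. All constants implied by $O(\cdot)$ below are absolute and independent of $M_0$. Set
\[
\eta=M^{-6},\qquad W=M^{11},\qquad G=2nW,\qquad \alpha=\frac{2}{2m+1},\qquad \beta=1-\alpha\ge\frac79 .
\]
For $i\in[1:n]$ let
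\[
\tau_i=\max\{2(i-m)-1,\,0\},\qquad
\psi_i=\tau_i+\alpha\sum_{\tau_i<t\le2i-1,\ t\text{ odd}}(t-\tau_i).
\]
The sum has at most $m$ terms and $m\alpha<1$. So $\psi_i$ is the mean of a distribution with mass $\alpha$ at $2i-1$ and the remaining mass in $[0,2i-2]$. Hence
\begin{equation}
\label{eq:psi}
0\le\psi_i\le2i-1-\beta .
\end{equation}

For each $t\in[1:2n]$ and each $(u,v)\in\LL_t$, create two identical \emph{inner} relays at \emph{position} $t$, with links
\begin{equation}
\label{eq:links}
\begin{array}{lll}
\ell=t+2\eta v/W, & r=W(2n-t)+W/(\beta-\eta u), & \text{if } t=2i-1,\\[1mm]
\ell=t+\eta v/\beta, & r=W(2n-t+1)-\psi_i+2\eta u+\eta,\quad & \text{if } t=2i.
\end{array}
\end{equation}
Add one \emph{anchor} relay with links $(L,R)$, and define the target $T$, by
\[
R=3nW,\qquad L=WR+2n,\qquad T=\frac{WR+G}{W+1}.
\]
Call this network $\mathcal{N}_0$. Note that $G\le T\le R$. At position $t$ we have
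\begin{equation}
\label{eq:coarse}
\ell=t+O(M^{-5}),\qquad r=W\bigl(2n-t+\theta+O(M^{-5})\bigr)\quad\text{with }\theta\in\{1,1/\beta\}\subset[1,\tfrac97].
\end{equation}
Thus $\ell$ increases with the position and lies in $(0,2n]$. The link $r$ is less than $R$, drops by at least $W/2$ from one position to the next, and is at least $W/2$ at position $2n$.

\subsection{The effect of the anchor}
For a set $\I$ of inner relays, a schedule of $\I$ and a cut $\A\subseteq\I$, define
\[
g(\A)=W\max_{i\in\A}\ell_i+\Lambda(\A)+\Gamma(\A).
\]
Let $\I^+$ be $\I$ together with the anchor.

\smallskip
\noindent{\bf Claim 1.} \emph{If some schedule of $\I$ has $g(\A)\ge G$ for all $\A$, then $\C_{\I^+}\ge T$. This also holds if the relays of $\I$ are FD.}

With probability $\frac{W}{W+1}$, let the anchor transmit and all of $\I$ listen. Otherwise let the anchor listen and $\I$ follow the given schedule. The cut $\A$ has value $(WR+g(\A))/(W+1)\ge T$. The cut formed by $\A$ and the anchor has value at least $(L+g(\A)-\Lambda(\A))/(W+1)$. This is at least $T$ because $\Lambda(\A)\le2n$.

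\smallskip
\noindent{\bf Claim 2.} \emph{If $\C_{\I^+}\ge T-W^{-2}$, then some schedule of $\I$ has $g(\A)\ge G-O(M^{-10})$ for all $\A$.}

Take an optimal schedule of $\I^+$, and let $\lambda$ be the probability that the anchor listens. The cut $\I^+$ gives $T-W^{-2}\le\lambda L+(1-\lambda)2n=2n+\lambda WR$. Since $T-2n=(WR-2n)/(W+1)$,
\[
\lambda\ \ge\ \frac1{W+1}-\frac{3n}{W^2R}\ >\ 0 .
\]
Give $\I$ the schedule obtained by conditioning on the anchor listening. For $\A\subseteq\I$, put $X=R+\max_{i\in\A}\ell_i$ and $Y=\Lambda(\A)+\Gamma(\A)$, so that $0\le X-Y\le2R$. The cut $\A$ of $\I^+$ gives
\[
T-W^{-2}\le X-\lambda(X-Y)\le\frac{WX+Y}{W+1}+\frac{6n}{W^2}=\frac{WR+g(\A)}{W+1}+\frac{6n}{W^2}.
\]
Hence $g(\A)\ge G-(W+1)(6n+1)/W^2$, which proves the claim.

\subsection{Three estimates}
Fix a choice. Let $\I$ contain, at each position $t$, one relay for the chosen pair, and denote its links by $(\ell_t,r_t)$. Set $\ell_0=r_{2n+1}=0$. From~\eqref{eq:links},
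\begin{equation}
\label{eq:odd}
W\ell_{2i-1}+r_{2i}=G-\psi_i+2\eta b_i+\eta .
\end{equation}

Next write $u=u_{2i-1}$ and $v=v_{2i-2}$. We have $W\ell_{2i-2}+r_{2i}=G-W(1-\eta v/\beta)+O(M)$ and $r_{2i-1}-r_{2i}=W/(\beta-\eta u)+O(M)$. Moreover $(\beta-\eta u)(1-\eta v/\beta)=\beta-\eta d_i+O(M^{-10})$. Hence, for $x\in[0,1]$,
\begin{equation}
\label{eq:even}
\Phi_i(x):=W\ell_{2i-2}+(1-x)r_{2i-1}+xr_{2i}-G
=\frac{W}{\beta-\eta u}\bigl(\alpha+\eta d_i-x+O(M^{-10})\bigr).
\end{equation}

Finally, let $x_t$ be the probability that relay $t$ listens. Under every schedule,
\begin{equation}
\label{eq:union}
\Lambda([1:2i-1])\le\Psi_i(x):=\ell_{\tau_i}+\sum_{t=\tau_i+1}^{2i-1}x_t(\ell_t-\ell_{\tau_i}),
\end{equation}
because the largest excess of a listener over $\ell_{\tau_i}$ is at most the sum of the positive excesses. The function $\Psi_i$ is nondecreasing in each $x_t$. Suppose that $x_{2s-1}=\alpha+\eta d_s+O(M^{-9})$ and $x_{2s}=O(M^{-9})$ for all $s$. Then
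\begin{equation}
\label{eq:Psi}
\Psi_i(x)=\psi_i+2\eta\sum_{j=0}^{m-1}(m-j)d_{i-j}+O(M^{-7}).
\end{equation}
Indeed, the sum in~\eqref{eq:union} has $O(M)$ terms with coefficients $O(M)$, and $\ell_t=t+O(M^{-16})$ for odd $t$. If $i>m$, position $t=2(i-j)-1$ has $t-\tau_i=2(m-j)$. If $i\le m$, all the $d_{i-j}$ vanish.

\subsection{Feasible choices reach the target}
Let the choice be feasible. Put $x_{2i}=0$ and $x_{2i-1}=\alpha+\eta d_i-M^{-9}$. Lay arcs of lengths $x_1,x_3,\dots,x_{2n-1}$ end to end around a circle of circumference $1$, and draw a uniform point of the circle. An odd relay listens if its arc contains the point. All other relays transmit.

We have $m\alpha=1-\frac1{2m+1}$, $(m+1)\alpha=1+\frac1{2m+1}$ and $x_{2i-1}=\alpha+O(M^{-5})$. So any $m$ consecutive arcs are disjoint, and any $m+1$ consecutive arcs cover the circle. Therefore~\eqref{eq:union} is an equality. Since even relays always transmit, \eqref{eq:odd}--\eqref{eq:Psi} give
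\begin{align*}
g([1:2i-2])&\ge G+\Phi_i(x_{2i-1})\ge G,\\
g([1:2i-1])&=G+2\eta F_i+\eta+O(M^{-7})\ge G .
\end{align*}
The first line includes the empty cut. Also $g([1:2n])\ge W\ell_{2n}=G$.

Any other cut $\A$ has a largest element $t$ and omits some $s<t$. Relay $s$ transmits with probability at least $\frac12$, and $r_s-r_{t+1}\ge W/2$. Hence $\Gamma(\A)\ge\Gamma([1:t])+W/4$. Since $\Lambda([1:t])\le2n<W/4$, we get $g(\A)\ge g([1:t])\ge G$. By Claim 1, $\C_{\I^+}\ge T$.

\subsection{No other subnetwork comes close to the target}
Let $\K\subseteq\mathcal{N}_0$ have at most $2n+1$ relays and $\C_\K\ge T-W^{-2}$. Without the anchor its capacity would be at most $2n$. So $\K=\I^+$ with $|\I|\le2n$. Fix the schedule of $\I$ given by Claim 2.

Suppose that $\I$ has no relay at position $t$, and let $\A$ consist of its relays at earlier positions. By~\eqref{eq:coarse},
\[
g(\A)\le W(t-1)+2n+W\bigl(2n-t-1+\tfrac97\bigr)+O(WM^{-5})<G-W/2,
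\]
which contradicts Claim 2. Hence $\I$ has exactly one relay at each position, and it defines a choice. We show that this choice is feasible.

Under any schedule, $\Gamma([1:t-1])\le(1-x_t)r_t+x_tr_{t+1}$. For $t=2i$, this bound, \eqref{eq:odd} and $\Lambda\le2n$ give
\[
g([1:2i-1])\le G+O(M)-x_{2i}W/2 .
\]
So $x_{2i}=O(M^{-10})$. For $t=2i-1$, the same bound gives $g([1:2i-2])\le G+2n+\Phi_i(x_{2i-1})$. By~\eqref{eq:even}, this forces $x_{2i-1}\le\alpha+\eta d_i+O(M^{-10})$. As $\Psi_i$ is nondecreasing, we may evaluate it at these upper bounds. Then \eqref{eq:odd}, \eqref{eq:union} and~\eqref{eq:Psi} yield
\[
G-O(M^{-10})\le g([1:2i-1])\le G+2\eta F_i+\eta+O(M^{-7}).
\]
Thus $F_i\ge-\frac12-O(1/M)$. Since $F_i$ is an integer, $F_i\ge0$.

\subsection{The full network always reaches the target}
Take any choice, feasible or not. Each of its relays has an identical copy in $\mathcal{N}_0$, so by Lemma~\ref{lem:twins} we may treat them as FD. For a cut $\A$ with largest element $t$ (with $t=0$ if $\A=\emptyset$) we then have $g(\A)\ge(W+1)\ell_t+r_{t+1}$. For $t=2i-1$ this is at least $G+\beta-O(M^{-5})$, by~\eqref{eq:psi} and~\eqref{eq:odd}. For $t=2i-2$ it is at least $G+\Phi_i(0)\ge G$. For $t=2n$ it exceeds $G$. By Claim 1, $\C_{\mathcal{N}_0}\ge T$.

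\subsection{Integer links and the capacity of the full network}
Let $J=(\Delta+3)W^2$ and $T'=\lfloor JT\rfloor$. Multiply all links of $\mathcal{N}_0$ by $J$ and round them up to integers. Call the result $\mathcal{N}_1$. Rounding raises each capacity by an amount in $[0,2]$. Thus $\C_{\mathcal{N}_1}\ge T'$, and the anchor together with the relays of a feasible choice has capacity at least $T'$. Every other set of at most $2n+1$ relays has capacity at most $J(T-W^{-2})+2\le T'-\Delta$.

Let $a=4JR$. To obtain $\NF$, add $a$ to every source link of $\mathcal{N}_1$, and add two \emph{cap} relays with links $(a,a+T')$. All links are $O(\Delta M^{45})$. A subnetwork \emph{represents} a choice if it consists of the two cap relays, the anchor, and one relay for each chosen pair. This gives (i).

Consider $\K\subseteq\mathcal{N}_1$, with its source links raised, together with both cap relays. By Lemma~\ref{lem:twins}, the cap relays act as one FD relay. A cut that contains this relay is worth $a$ plus the value of the corresponding cut of $\K$ in $\mathcal{N}_1$. A cut that does not is worth at least $a+T'$, with equality for the empty cut. The capacity is therefore
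\[
a+\min\{T',\C_\K\},
\]
where $\C_\K$ is computed in $\mathcal{N}_1$. Hence $\C_{\NF}=a+T'$. This proves (ii), and it proves (iii) for subnetworks with both cap relays.

Finally, a single cap relay has capacity at most $(a+T')/2$, and the relays other than the cap relays have total capacity at most $JR$, by the empty cut. By the partition inequality, a subnetwork with at most one cap relay has capacity at most $3JR+T'/2\le a+T'-\Delta$. This completes the proof of (iii).

\section{Proof of Theorem~\ref{th:ptas}}
\label{app:ptas}
Let $w=\max_i\min\{\ell_i,r_i\}$. The cut $\{i:\ell_i\le r_i\}$ shows that every subnetwork has capacity at most $2w$, so we may assume $w>0$. A single relay shows that $\C_{k,N}\ge w/2$. Put $\delta=1/\lceil7/\epsilon\rceil$, and lower the links in three steps.
\begin{enumerate}
\item Truncate every link at $2w/\delta$. Each subnetwork keeps a fraction $1-2\delta$ of its capacity. To see this, use its optimal schedule with probability $1-2\delta$, and use each of the all-listen and all-transmit states with probability $\delta$. A cut crossed by a truncated link is worth at least $2w$. Any other cut keeps a fraction $1-2\delta$ of its value.
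\item Replace every link smaller than $\delta w$ by $0$. This costs at most $2\delta w\le4\delta\C_{k,N}$.
\item Round every nonzero link down to the form $\delta w(1+\delta)^j$ with integer $j\ge0$. This keeps a fraction $1-\delta$ of each capacity.
\end{enumerate}
The best $k$ relays of the rounded network thus have capacity at least $(1-\delta)(1-6\delta)\C_{k,N}\ge(1-\epsilon)\C_{k,N}$.

A rounded link takes one of $O(\epsilon^{-1}\log(1/\epsilon))$ values, and its value is found by binary search. So there are $K=O(\epsilon^{-2}\log^2(1/\epsilon))$ types of relay. Keep at most two relays of each type. By Lemma~\ref{lem:twins}, further copies never increase the capacity of a subnetwork, so the optimum of the rounded network is unchanged. Enumerate the subsets of size at most $k$ of the remaining relays, of which there are at most $2K$, and solve the linear program~\eqref{eq:cap} for each. After division by $w$, these programs have rational coefficients of length polynomial in $1/\epsilon$, so this takes $2^{O(K)}$ operations. Return the best subset. Its capacity with the original links is at least its capacity with the rounded ones.

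\end{document}
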